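# A short proof of asymptotic normality for robust estimators in semi-functional partial linear regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G35, 62G20, 62G08

*Keywords:* Asymptotic normality, Functional data, Local M-estimators, Partial linear models

**Abstract.** Boente and Vahnovan derived the normal limit of a robust estimator of the linear coefficient in a semi-functional partial linear model. Their setting has symmetric errors, smooth bounded scores, an undersmoothing bandwidth and $n^{1/4}$-consistent scale estimators. We give an elementary proof that uses no uniform convergence rates, covering arguments or maximal inequalities. Each local M-estimator is replaced by a single Newton step, and monotonicity controls the truncated error of this replacement. One hypothesis of the published statement needs a correction: its moment condition has to hold locally uniformly. This is automatic for the usual weight functions and is necessary for a lemma on which the original proof rests. A counterexample shows that the theorem can fail without it. Every other hypothesis is kept, weakened or removed.

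## 1. Introduction

Partial linear models describe a response through a linear function of some covariates and an unspecified function of the others. Robinson [15] and Speckman [16] estimated the linear coefficient at the root-$n$ rate by smoothing both the response and the linear covariates, and then regressing one set of residuals on the other. Aneiros-Pérez and Vieu [1] adapted this method to a nonparametric covariate in a semi-metric space. Robust versions are due to Bianco and Boente [2] for a real covariate, to Henry and Rodriguez [11] for a covariate on a manifold, and to Boente and Vahnovan [6] for a functional one.

The main result of [6], its Theorem 3.2, gives the asymptotic distribution of the robust estimator. The difficulty is that the smoothers are defined implicitly, depend on estimated scales, and are computed from the same sample as the final regression. The proof in [6], which is the only one known to us, starts from the entropy-based uniform rates of Boente and Vahnovan [5]. Following Boente and Pardo-Fernández [4], it turns them into a uniform linear expansion. It then expands the estimating equation to second order and bounds the resulting double sums by case-by-case covariance calculations and coverings of the scale parameters. A maximal inequality and a separate lemma on the Jacobian complete it.

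There are general ways to avoid entropy conditions. Cross-fitting, as in Chernozhukov et al. [9], does so by changing the estimator. Chen et al. [8] and, for local parameters, Juergens [14] keep the whole sample. They assume convergence rates and leave-one-out stability of the first step, which would still have to be proved for the present smoothers and their arbitrary scale estimators.

Our proof rests on two observations. First, the regression score is bounded and Lipschitz. The smoothers therefore need to be approximated only at the sample points, on average, and in the truncated distance $\min(1,|\cdot|)$. Second, the root of a monotone equation is close to its Newton approximation in this distance by a deterministic inequality, so no preliminary consistency result for the smoothers is needed. What remains is the bias–variance bound for a weighted average and a few sums of orthogonal terms.

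Several ingredients are classical. The comparison with the equation based on the true residuals follows [2,6]. Our Newton step is the linear term in Proposition 3.2 of [6], with normalized weights and the true scale. Locating an M-estimator by monotonicity goes back to Huber [13], and one-step M-estimators were studied by Bickel [3]. The orthogonality of degenerate second-order terms comes from the theory of U-statistics of Hoeffding [12]; see Cattaneo et al. [7] for related calculations in partial linear models.

We depart from the published statement in one respect. Its moment condition is replaced by the locally uniform version (5) below. The two are equivalent if the residuals of the linear covariates have a first moment. They are also equivalent under a regularity condition on the weight function that appears in [11] but is absent from [6]. We show that the Jacobian lemma of [6] is false whenever (5) fails, and that the theorem itself can then be false.

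Section 2 recalls the estimators and Section 3 states the results. Section 4 discusses the moment condition. The Appendix contains the proofs, which use no result of [5] or [6].

## 2. The robust estimators

Let $(\mathcal H,d)$ be a semi-metric space. Let $(X_i,\mathbf u_i,\epsilon_i)\in\mathcal H\times\mathbb R^p\times\mathbb R$, $1\le i\le n$, be i.i.d., with $X_i$, $\mathbf u_i$ and $\epsilon_i$ mutually independent. As in model (9) of [6], one observes $(Y_i,\mathbf Z_i,X_i)$, where

$$
Y_i=\boldsymbol\beta^\top\mathbf Z_i+g(X_i)+\epsilon_i,\qquad \mathbf Z_i=\boldsymbol\phi(X_i)+\mathbf u_i, \tag{1}
$$

and $\boldsymbol\phi=(\phi_1,\dots,\phi_p)^\top$. We treat the response as coordinate zero by setting $Z_{i0}=Y_i$, $\phi_0=\boldsymbol\beta^\top\boldsymbol\phi+g$ and $u_{i0}=\boldsymbol\beta^\top\mathbf u_i+\epsilon_i$. Then $Z_{ij}=\phi_j(X_i)+u_{ij}$ for $0\le j\le p$. Boldface vectors contain only the coordinates $1,\dots,p$. The positive numbers $s_j$ and $\sigma_0$ are the scales of $u_{1j}$ and $\epsilon_1$, and $\widehat s_j$ and $\widehat\sigma$ are their estimators.

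For a score function $f$, write $f(z;s)=s\,f(z/s)$. A prime denotes the derivative in $z$ and a dot the derivative in $s$, so that

$$
f'(z;s)=f'(z/s),\qquad \dot f(z;s)=f(z/s)-(z/s)f'(z/s).
$$

Let $W_{ik}\ge0$ be weights that depend only on $X_1,\dots,X_n$ and satisfy $\sum_kW_{ik}=1$. The choice in [6] is

$$
W_{ik}=\frac{K(d(X_i,X_k)/h)}{\sum_{m=1}^nK(d(X_i,X_m)/h)}, \tag{2}
$$

for a kernel $K$ and a bandwidth $h=h_n$. Given scores $\psi,\psi_1$ and a weight function $w_2\ge0$, put $\mathbf V(\mathbf u)=w_2(\|\mathbf u\|)\mathbf u$. The estimator is computed in two steps.

**Step 1.** For $0\le j\le p$ and $1\le i\le n$, let $\widehat\phi_j(X_i)$ solve

$$
\sum_{k=1}^nW_{ik}\,\psi\big(Z_{kj}-\widehat\phi_j(X_i);\widehat s_j\big)=0. \tag{3}
$$

**Step 2.** With $\widehat r_i=Y_i-\widehat\phi_0(X_i)$ and $\widehat{\mathbf u}_i=\mathbf Z_i-\widehat{\boldsymbol\phi}(X_i)$, let $\widehat{\boldsymbol\beta}$ be a zero of

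$$
\widehat{\mathbf S}(\mathbf b)=\sum_{i=1}^n\psi_1(\widehat r_i-\mathbf b^\top\widehat{\mathbf u}_i;\widehat\sigma)\,\mathbf V(\widehat{\mathbf u}_i). \tag{4}
$$

As in [6], the limit theorem concerns any consistent sequence of such zeros.

## 3. Asymptotic results

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the observation indices. Their values may change between occurrences.

### 3.1. Asymptotic distribution

We use the following assumptions.

**A1** $\epsilon_1$ has the same distribution as $-\epsilon_1$, and $\mathbf u_1$ has the same distribution as $-\mathbf u_1$.

**A2** Each $f\in\{\psi,\psi_1\}$ is odd and twice differentiable, and $f(t)$, $f'(t)$, $f''(t)$, $tf'(t)$, $tf''(t)$ are bounded. Moreover, $\psi$ is nondecreasing and $\nu_j=\mathrm E\psi'(u_{1j}/s_j)>0$ for $0\le j\le p$.

**A3** $\mathbf V$ is bounded and Lipschitz.

**A4** There are numbers $0<\rho_n\le\tau_n\to0$ with $n^{1/2}\rho_n\tau_n\to0$ such that, with probability tending to one, the following hold for all $i,k,j$:

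(a) $W_{ik}\le\rho_n^2$, and $|\phi_j(X_k)-\phi_j(X_i)|\le\rho_n$ whenever $W_{ik}>0$;

(b) $|\widehat s_j-s_j|\le\tau_n$ and $|\widehat\sigma-\sigma_0|\le\tau_n$.

**A5** For some $\delta>0$,

$$
\mathrm E\sup_{\|\mathbf v\|\le\delta}w_2(\|\mathbf u_1+\mathbf v\|)\,\|\mathbf u_1+\mathbf v\|^2<\infty, \tag{5}
$$

and $\mathbf A=\mathrm E\psi_1'(\epsilon_1/\sigma_0)\,\mathrm E\{w_2(\|\mathbf u_1\|)\mathbf u_1\mathbf u_1^\top\}$ is nonsingular.

The Newton step for (3), started at $\phi_j(X_i)$ and computed with the true scale and the population slope, is

$$
\ell_{ij}=\frac1{\nu_j}\sum_{k=1}^nW_{ik}\,\psi\big(Z_{kj}-\phi_j(X_i);s_j\big).
$$

**Proposition 3.1.** *Under (1), **A1**, **A2** and **A4**, for $0\le j\le p$,*

$$
\sum_{i=1}^n\min\big\{1,\,|\widehat\phi_j(X_i)-\phi_j(X_i)-\ell_{ij}|\big\}=o_{\mathbb P}(n^{1/2}).
$$

**Theorem 3.1.** *Assume (1) and **A1** to **A4**.*

(a) *We have $\widehat{\mathbf S}(\boldsymbol\beta)=\sum_{i=1}^n\psi_1(\epsilon_i;\sigma_0)\mathbf V(\mathbf u_i)+o_{\mathbb P}(n^{1/2})$.*

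(b) *If **A5** also holds and $\widehat{\boldsymbol\beta}$ is a consistent zero of (4), then*

$$
n^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{D}\mathcal N\big(0,\mathbf A^{-1}\boldsymbol\Sigma(\mathbf A^{-1})^\top\big), \tag{6}
$$

*where $\boldsymbol\Sigma=\sigma_0^2\,\mathrm E\psi_1^2(\epsilon_1/\sigma_0)\,\mathrm E\{w_2^2(\|\mathbf u_1\|)\mathbf u_1\mathbf u_1^\top\}$.*

### 3.2. Kernel weights

For the weights (2), let $\mathcal S\subset\mathcal H$ satisfy $\Pr(X_1\in\mathcal S)=1$, and consider the following conditions.

**K1** For a positive function $F$, $\Pr\{d(x,X_1)\le t\}\ge cF(t)$ for all $x\in\mathcal S$ and all small $t>0$. The kernel is bounded and vanishes outside $[0,1]$. Either $K\ge c$ on $[0,1]$, or $K(t)\ge c(1-t)$ on $[0,1]$ and $\int_0^hF(t)\,dt\ge chF(h)$ for small $h$.

**K2** For some $\eta>0$, $|\phi_j(x)-\phi_j(y)|\le Cd(x,y)^\eta$ for $x,y\in\mathcal S$ and $0\le j\le p$.

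**K3** $nh^{4\eta}\to0$ and $n^{1/2}F(h)\to\infty$.

**K4** $\widehat\sigma-\sigma_0$ and $\widehat s_j-s_j$, $0\le j\le p$, are $O_{\mathbb P}(n^{-1/4})$.

**Lemma 3.1.** *For the weights (2), **K1** to **K4** imply **A4**.*

**Corollary 3.1.** *The hypotheses of Theorem 3.2 of [6] imply **A1** to **A4**, and hence the expansion in Theorem 3.1(a). Together with (5), they imply (6), which is the conclusion of that theorem.*

**Remark 3.1.** Compactness of $\mathcal S$, the entropy conditions and the upper bound on small ball probabilities assumed in [6] play no role once **K3** is known. Central symmetry of $\mathbf u_1$ replaces symmetry in each coordinate. The function $w_2$ need not be differentiable, so Huber weights are allowed. The scale estimators may depend on the whole sample in any way.

## 4. The moment condition

Put $\psi_2(t)=tw_2(t)$. Assumption N2 of [6] requires that $w_2$ be positive and bounded, and that $\psi_2$ be odd, bounded and continuously differentiable with bounded derivative. It also requires that $w_2(t)=\varphi_2(t^2)$, with $\varphi_2$ twice continuously differentiable and $\varphi_2'(t)$, $t\varphi_2'(t)$ bounded. Assumption N3 of [6] is **A5** with $\delta=0$.

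Under N2 and N3, condition (5) holds in each of the following cases.

- The function $t\psi_2(t)$ is Lipschitz. The supremum in (5) then exceeds the value at $\mathbf v=0$ by at most $C\delta$. This is so if $t\psi_2'(t)$ is bounded, as Henry and Rodriguez [11, Assumption A3] require. The same argument applies to the bisquare and Huber weights.
- $\mathrm E\|\mathbf u_1\|<\infty$. The supremum is then integrable because it is at most $\|\psi_2\|_\infty(\|\mathbf u_1\|+\delta)$.

Thus (5) can fail only when heavy tails are combined with an oscillating weight function. The proof in [6] does not cover that situation either. It relies on Lemma 3.2 of [6], which asserts that

$$
\frac1n\sum_{i=1}^n\psi_1'\big(\widehat r_i-\widetilde{\boldsymbol\beta}^\top\widehat{\mathbf u}_i;\widehat\sigma\big)\mathbf V(\widehat{\mathbf u}_i)\widehat{\mathbf u}_i^\top\xrightarrow{p}\mathbf A \tag{7}
$$

for all uniformly consistent $\widehat\phi_j$ and all consistent $\widetilde{\boldsymbol\beta}$ and $\widehat\sigma$.

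**Proposition 4.1.**

(a) *Under the hypotheses of Theorem 3.2 of [6], if (5) fails for every $\delta>0$, then (7) fails for some uniformly consistent $\widehat\phi_j$, with $\widetilde{\boldsymbol\beta}=\boldsymbol\beta$ and $\widehat\sigma=\sigma_0$.*

(b) *There is an example with $p=1$ that satisfies all the hypotheses of Theorem 3.2 of [6], in which $\Sigma>0$ and $n^{1/2}(\widehat\beta-\beta)\xrightarrow{p}0$. In particular, (6) fails.*

This proposition is not used in the proofs of the results of Section 3.

## Appendix

Write $\rho=\rho_n$ and $\tau=\tau_n$, take $n$ large, and note that $n\rho^2\le n\rho\tau=o(n^{1/2})$. Let $\mathrm E_X$ denote expectation given $X_1,\dots,X_n$.

Bounds on $\mathrm E_X$ are asserted on the event in **A4**(a), which depends only on the $X_i$. By Markov's inequality, such a bound $\mathrm E_X|T|\le c_n$ gives $T=O_{\mathbb P}(c_n)$. Pathwise bounds are asserted on the event where both parts of **A4** hold. No estimated scale will appear under $\mathrm E_X$.

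By **A2**, for $f\in\{\psi,\psi_1\}$ and $s$ in a compact subinterval of $(0,\infty)$, the functions $f(z;s)$ and $f'(z;s)$ are bounded and Lipschitz in $(z,s)$. The function $\dot f(z;s)$ is odd in $z$, and it is bounded and Lipschitz in $z$ uniformly in $s$. Indeed, $\partial_z\dot f=\partial_sf'=-(z/s^2)f''(z/s)$.

**Lemma A.1.** *Let $M_{ij}f=\sum_kW_{ik}f(Z_{kj}-\phi_j(X_i))$, where $f$ is bounded and Lipschitz. On the event in **A4**(a),*

$$
\mathrm E_X|M_{ij}f-\mathrm Ef(u_{1j})|^4\le C\rho^4,
$$

*where $C$ depends only on the bound and the Lipschitz constant of $f$.*

**Proof.** Replacing $Z_{kj}-\phi_j(X_i)$ by $u_{kj}$ changes $M_{ij}f$ by at most $C\rho$. The variables $f(u_{kj})-\mathrm Ef(u_{1j})$ are independent, centred and bounded. Their weighted sum therefore has fourth moment at most $C(\sum_kW_{ik}^2)^2$, and $\sum_kW_{ik}^2\le\rho^2$. □

By **A1**, each $u_{1j}$ is symmetric, including $u_{10}$. Hence $\mathrm Ef(u_{1j})=0$ for bounded odd $f$. In particular, since $n\rho^4\to0$,

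$$
\mathrm E_X\ell_{ij}^4\le C\rho^4\qquad\text{and}\qquad\max_{i,j}|\ell_{ij}|\xrightarrow{p}0. \tag{A.1}
$$

**Proof of Proposition 3.1.** Fix $j$ and omit it from the notation. The function $\lambda_i(a)=M_i\psi(\cdot-a;\widehat s)$ is nonincreasing and vanishes at $\widehat a_i=\widehat\phi(X_i)-\phi(X_i)$. For all real $z$ and $a$,

$$
|\psi(z-a;\widehat s)-\psi(z;\widehat s)+a\psi'(z;s)|\le C|a|(|a|+\tau).
$$

Set

$$
B_i=|M_i\psi'(\cdot;s)-\nu|,\qquad J_i=\int_{s-\tau}^{s+\tau}|M_i\dot\psi(\cdot;v)|\,dv.
$$

The fundamental theorem of calculus gives $|M_i\psi(\cdot;\widehat s)-\nu\ell_i|\le J_i$. Averaging the first inequality therefore yields

$$
|\lambda_i(a)-\nu(\ell_i-a)|\le J_i+|a|B_i+C|a|(|a|+\tau).
$$

Put $a=\ell_i+t$ and use $|a|B_i\le a^2+B_i^2$. For a constant $C_0$ and all real $t$, we obtain

$$
|\lambda_i(\ell_i+t)+\nu t|\le C_0R_i+C_0|t|(|t|+\tau), \tag{A.2}
$$

where $R_i=J_i+B_i^2+\ell_i^2+\tau|\ell_i|$. Lemma A.1, applied to $\dot\psi$, $\psi'$ and $\psi$, gives $\mathrm E_XR_i\le C\rho\tau$.

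Let $\kappa=\min\{1,\nu/(4C_0)\}$, and take $n$ so large that $\tau\le\kappa$. Choose $t$ to be $\widehat a_i-\ell_i$ clipped to $[-\kappa,\kappa]$. Then $\ell_i+t$ lies between $\ell_i$ and the root $\widehat a_i$, so monotonicity gives $t\,\lambda_i(\ell_i+t)\ge0$. By (A.2),

$$
\nu|t|\le|\lambda_i(\ell_i+t)+\nu t|\le C_0R_i+\nu|t|/2.
$$

Thus $\min(1,|\widehat a_i-\ell_i|)\le|t|/\kappa\le CR_i$. Finally, $\sum_iR_i=O_{\mathbb P}(n\rho\tau)=o_{\mathbb P}(n^{1/2})$. □

**Proof of Theorem 3.1.** Put $\boldsymbol\ell_i=(\ell_{i1},\dots,\ell_{ip})^\top$, $\widetilde{\mathbf u}_i=\mathbf u_i-\boldsymbol\ell_i$ and $\Delta_i=\boldsymbol\beta^\top\boldsymbol\ell_i-\ell_{i0}$. Replacing each $\widehat\phi_j(X_i)$ by $\phi_j(X_i)+\ell_{ij}$ turns $\widehat{\mathbf S}(\boldsymbol\beta+\mathbf t)$ into

$$
\mathbf S(\mathbf t)=\sum_i\psi_1(\epsilon_i+\Delta_i-\mathbf t^\top\widetilde{\mathbf u}_i;\widehat\sigma)\,\mathbf V(\widetilde{\mathbf u}_i).
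$$

The map $(r,\mathbf u)\mapsto\psi_1(r-\mathbf b^\top\mathbf u;\widehat\sigma)\mathbf V(\mathbf u)$ is bounded and Lipschitz, uniformly for $\|\mathbf b-\boldsymbol\beta\|\le1$. Proposition 3.1 therefore gives

$$
\sup_{\|\mathbf t\|\le1}\|\widehat{\mathbf S}(\boldsymbol\beta+\mathbf t)-\mathbf S(\mathbf t)\|=o_{\mathbb P}(n^{1/2}). \tag{A.3}
$$

(a) Let $\boldsymbol\xi_i=\psi_1'(\epsilon_i;\sigma_0)\mathbf V(\mathbf u_i)$ and $D_i=\sum_{j=0}^p|\ell_{ij}|$. Write $\mathbf V(\widetilde{\mathbf u}_i)$ as $\mathbf V(\mathbf u_i)$ plus an increment of norm at most $CD_i$. The Lipschitz properties of $\psi_1$ and $\psi_1'$ give

$$
\mathbf S(0)=\sum_i\psi_1(\epsilon_i;\widehat\sigma)\mathbf V(\mathbf u_i)+\sum_i\psi_1(\epsilon_i;\sigma_0)\{\mathbf V(\widetilde{\mathbf u}_i)-\mathbf V(\mathbf u_i)\}+\sum_i\boldsymbol\xi_i\Delta_i+\mathbf R,
$$

where $\|\mathbf R\|\le C\sum_iD_i(D_i+\tau)=O_{\mathbb P}(n\rho\tau)$ by (A.1). We take the three sums in turn.

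Replacing $\widehat\sigma$ by $\sigma_0$ changes the first sum by at most

$$
\int_{\sigma_0-\tau}^{\sigma_0+\tau}\Big\|\sum_i\dot\psi_1(\epsilon_i;v)\mathbf V(\mathbf u_i)\Big\|\,dv.
$$

The summands are independent, bounded and centred, so this integral has expectation $O(\tau n^{1/2})$.

For the second sum, condition on all the $X_k$ and $\mathbf u_k$. This fixes every $\widetilde{\mathbf u}_i$, because $\boldsymbol\ell_i$ involves neither the responses nor an estimated scale. The factors $\psi_1(\epsilon_i;\sigma_0)$ remain independent and centred. The second moment of the sum under $\mathrm E_X$ is thus at most $C\sum_i\mathrm E_XD_i^2\le Cn\rho^2$.

The third sum is a fixed linear combination of the sums $\sum_i\boldsymbol\xi_i\ell_{ij}$, $0\le j\le p$. Fix $j$ and condition on the $X_k$. The vector $\boldsymbol\xi_i$ is a bounded function of $(\mathbf u_i,\epsilon_i)$, and it is centred because $\mathbf V$ is odd. Also, $\ell_{ij}=\mathrm E_X\ell_{ij}+\sum_kW_{ik}\zeta_{ik}$, where $\zeta_{ik}$ is a bounded centred function of $(\mathbf u_k,\epsilon_k)$ and $|\mathrm E_X\ell_{ij}|\le C\rho$. Hence

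$$
\sum_i\boldsymbol\xi_i\ell_{ij}=\sum_iW_{ii}\boldsymbol\xi_i\zeta_{ii}+\sum_i\boldsymbol\xi_i\,\mathrm E_X\ell_{ij}+\sum_{i<k}W_{ik}\boldsymbol\xi_i\zeta_{ik}+\sum_{i>k}W_{ik}\boldsymbol\xi_i\zeta_{ik}.
$$

The diagonal sum has norm at most $Cn\rho^2$. Within each of the other three sums the terms are orthogonal, since for any two distinct terms some index occurs in only one of them. Each of these sums therefore has second moment at most $C(n\rho^2+\sum_{i,k}W_{ik}^2)\le Cn\rho^2$.

All the errors above are $o_{\mathbb P}(n^{1/2})$, so

$$
\mathbf S(0)=\sum_i\psi_1(\epsilon_i;\sigma_0)\mathbf V(\mathbf u_i)+o_{\mathbb P}(n^{1/2}). \tag{A.4}
$$

Together with (A.3), this proves (a).

(b) Let $\widehat{\mathbf t}=\widehat{\boldsymbol\beta}-\boldsymbol\beta$. By consistency and (A.3), $\mathbf S(\widehat{\mathbf t})=o_{\mathbb P}(n^{1/2})$. Moreover, $\mathbf S(0)-\mathbf S(\widehat{\mathbf t})=n\mathbf A_n\widehat{\mathbf t}$, where

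$$
\mathbf A_n=\frac1n\sum_i\int_0^1\mathbf H_i(\Delta_i,\boldsymbol\ell_i,y\widehat{\mathbf t},\widehat\sigma-\sigma_0)\,dy,
$$

$$
\mathbf H_i(a,\mathbf v,\mathbf t,e)=\psi_1'\big(\epsilon_i+a-\mathbf t^\top(\mathbf u_i-\mathbf v);\sigma_0+e\big)\,\mathbf V(\mathbf u_i-\mathbf v)(\mathbf u_i-\mathbf v)^\top.
$$

The $\mathbf H_i$ are i.i.d. continuous random functions with $\mathrm E\mathbf H_1(0)=\mathbf A$. Let $\omega_i(\gamma)=\sup_{\|\boldsymbol\theta\|\le\gamma}\|\mathbf H_i(\boldsymbol\theta)-\mathbf H_i(0)\|$. By (5) and dominated convergence, $\mathrm E\omega_1(\gamma)\to0$ as $\gamma\to0$.

By (A.1) and consistency, the arguments of the $\mathbf H_i$ in $\mathbf A_n$ tend to zero in probability, uniformly in $i$ and $y$. For each small fixed $\gamma$, with probability tending to one,

$$
\Big\|\mathbf A_n-\frac1n\sum_i\mathbf H_i(0)\Big\|\le\frac1n\sum_i\omega_i(\gamma).
$$

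Applying the law of large numbers and then letting $\gamma\to0$ gives $\mathbf A_n\xrightarrow{p}\mathbf A$. By (A.4),

$$
n^{1/2}\,\widehat{\mathbf t}=\mathbf A^{-1}n^{-1/2}\sum_i\psi_1(\epsilon_i;\sigma_0)\mathbf V(\mathbf u_i)+o_{\mathbb P}(1).
$$

The summands are i.i.d., bounded and centred, with covariance $\boldsymbol\Sigma$. The central limit theorem yields (6). □

**Proof of Lemma 3.1.** Rescale $K$ so that $K\le1$. For $x\in\mathcal S$ we have the familiar bound $\mathrm EK(d(x,X_1)/h)\ge cF(h)$ (compare Ferraty and Vieu [10, Chapter 4]). It is immediate in the first case of **K1**. In the second, it follows from

$$
\mathrm E\{1-d(x,X_1)/h\}_+=\frac1h\int_0^h\Pr\{d(x,X_1)\le t\}\,dt.
$$

Given $X_i$, the variable $N_i=\sum_{k\ne i}K(d(X_i,X_k)/h)$ is a sum of independent terms in $[0,1]$, with total mean at least $m=c(n-1)F(h)$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$
\Pr(N_i\le m/4)\le e^{m/4}\,\mathrm Ee^{-N_i}\le e^{-m/4}.
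$$

By **K3**, $m/n^{1/2}\to\infty$, so $ne^{-m/4}\to0$. Thus $\max_{i,k}W_{ik}\le4/m$ with probability tending to one.

A positive weight $W_{ik}$ requires $d(X_i,X_k)\le h$. Hence **A4**(a) holds with $\rho_n=2m^{-1/2}+Ch^\eta=o(n^{-1/4})$. Take $\tau_n=L_nn^{-1/4}$, where $L_n\to\infty$ so slowly that $\tau_n\to0$ and $L_nn^{1/4}\rho_n\to0$. Then **K4** gives **A4**(b). □

**Proof of Corollary 3.1.** Labels beginning with H or N refer to [6]. Symmetry of the errors and N8 give **A1**, while N1 and N5 give **A2**. Under N2, $\|\mathbf V\|\le\|\psi_2\|_\infty$, and the Jacobian $\varphi_2(\|\mathbf u\|^2)\mathbf I+2\varphi_2'(\|\mathbf u\|^2)\mathbf u\mathbf u^\top$ of $\mathbf V$ is bounded. This gives **A3**.

Assumptions H1, H2 and H3(a) give **K1**, with $F$ the function called $\phi$ in [6]. In particular, if $K(1)=0$, then H2 requires $K'\le-c$, so $K(t)\ge c(1-t)$. Assumption N4 gives **K2**. Both **K4** and $nh^{4\eta}\to0$ are assumed explicitly.

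Finally, let $\Psi_n$ be the Kolmogorov entropy of $\mathcal S$ at radius $(\ln n)/n$. The theorem in [6] assumes $\Psi_n/\{n^{1/2}F(h)\}\to0$. Assumption N7 says that $\sum_nne^{-C\Psi_n}<\infty$ for some $C>0$, which forces $\Psi_n\to\infty$. Hence **K3** holds, and Lemma 3.1 gives **A4**. Since N3 and (5) give **A5**, Theorem 3.1 applies. □

**Proof of Proposition 4.1.** (a) As $\mathbf A$ is nonsingular, we may assume $\mathrm E\psi_1'(\epsilon_1/\sigma_0)>0$, changing the sign of $\psi_1$ if needed. By the upper bound on small ball probabilities in H1, the $X_i$ are almost surely distinct.

Fix $\delta>0$. If $\psi_1'(\epsilon_i/\sigma_0)>0$, let $\mathbf v_i$ be a measurable maximizer of $w_2(\|\mathbf u_i+\mathbf v\|)\|\mathbf u_i+\mathbf v\|^2$ over $\|\mathbf v\|\le\delta$. Otherwise let $\mathbf v_i=0$. Define

$$
\widehat{\boldsymbol\phi}(X_i)=\boldsymbol\phi(X_i)-\mathbf v_i,\qquad \widehat\phi_0(X_i)=\phi_0(X_i)-\boldsymbol\beta^\top\mathbf v_i,
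$$

and let $\widehat\phi_j=\phi_j$ elsewhere. Then $\widehat r_i-\boldsymbol\beta^\top\widehat{\mathbf u}_i=\epsilon_i$. The trace of the left side of (7) is an average of i.i.d. variables with integrable negative part and infinite mean, so it tends to infinity. This holds for every fixed $\delta$, and hence in probability along some sequence $\delta_n\to0$. Along that sequence the $\widehat\phi_j$ are uniformly consistent.

(b) Take $\beta=0$, $g=\phi_1=0$, $X_1$ uniform on $[0,1]$ and $\epsilon_1$ standard normal. Let $u_1$ be symmetric and integer valued, with $\Pr(|u_1|\ge k)=k^{-1/10}$ for integers $k\ge1$. Choose $K=\mathbf 1_{[0,1]}$, $h=n^{-1/3}$, $\psi=\psi_1=\arctan$, any scale estimators satisfying **K4**, and

$$
w_2(t)=\big\{t^{-2}\sin^2(\pi t)+e^{-t^2}\big\}^{1/2},
$$

extended continuously at zero.

Here $F(h)=h$, $\eta=1$ and $\Psi_n\sim\ln n$, so the design, bandwidth and entropy conditions of [6] hold. So do N1, N4, N5 and N8.

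To check N2, note that $w_2(t)=\varphi_2(t^2)$ with $\varphi_2$ positive, bounded and smooth on $[0,\infty)$. Since $|\psi_2(t)|$ is the Euclidean norm of $(\sin\pi t,\,te^{-t^2/2})$, both $\psi_2$ and $\psi_2'$ are bounded. The identity $2t^2\varphi_2'(t^2)=\psi_2'(t)-w_2(t)$ gives the remaining bounds. Finally,

$$
\mathrm E\{w_2(|u_1|)u_1^2\}=\mathrm E\big(u_1^2e^{-u_1^2/2}\big)\in(0,\infty),
$$

so N3 holds. Clearly $\Sigma>0$.

By Corollary 3.1, **A1** to **A4** hold. We may therefore use (A.1), (A.3) and (A.4), whose proofs did not involve **A5**. In particular, $S(0)=O_{\mathbb P}(n^{1/2})$.

Fix $a>0$ and let $I=\{i:|\epsilon_i|\le1,\ |u_i|\ge2n^{1/2}\}$. Every summand of $S(0)-S(an^{-1/2})$ is nonnegative, because $\psi_1$ is increasing and $V(u)$ has the sign of $u$. Suppose that $\max_{i,j}|\ell_{ij}|\le1/2$ and $i\in I$. Then $|\epsilon_i+\Delta_i|\le3/2$ and $|an^{-1/2}\widetilde u_i|\ge a$. Since $u_i$ is an integer, we also have $|V(\widetilde u_i)|\ge|\sin\pi\ell_{i1}|\ge2|\ell_{i1}|$. Hence, for some $c_a>0$ and with probability tending to one,

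$$
S(0)-S(an^{-1/2})\ge c_a\sum_{i\in I}|\ell_{i1}|. \tag{A.5}
$$

The same bound holds for $S(-an^{-1/2})-S(0)$.

The cardinality of $I$ is binomial with mean of exact order $n^{19/20}$. The variable $\nu_1\ell_{11}$ is the average of the bounded centred variables $\psi(u_k;s_1)$ over the $N$ indices with $|X_k-X_1|\le h$, and $N/n^{2/3}\xrightarrow{p}2$. The term $k=1$ contributes at most $C/N$, while $N$ and the other terms are independent of $(u_1,\epsilon_1)$. By the central limit theorem, the law of $n^{1/3}\ell_{11}$ given $1\in I$ tends to a nondegenerate normal law. Thus

$$
\Pr\big(|\ell_{11}|\le n^{-2/5}\,\big|\,1\in I\big)\to0.
$$

By exchangeability and Markov's inequality, only $o_{\mathbb P}(n^{19/20})$ indices $i\in I$ have $|\ell_{i1}|\le n^{-2/5}$. The right side of (A.5) is therefore at least $cn^{11/20}$ with probability tending to one.

Since $11/20>1/2$, (A.3) now gives $\widehat S(an^{-1/2})<0<\widehat S(-an^{-1/2})$ with probability tending to one. The function $\widehat S$ is continuous and nonincreasing. On this event it has a zero, and all its zeros lie in $(-an^{-1/2},an^{-1/2})$. As $a$ was arbitrary, $n^{1/2}\widehat\beta\xrightarrow{p}0$. □

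## References

[1] G. Aneiros-Pérez, P. Vieu, Semi-functional partial linear regression, Statist. Probab. Lett. 76 (2006) 1102–1110.

[2] A. Bianco, G. Boente, Robust estimators in semiparametric partly linear regression models, J. Statist. Plann. Inference 122 (2004) 229–252.

[3] P.J. Bickel, One-step Huber estimates in the linear model, J. Amer. Statist. Assoc. 70 (1975) 428–434.

[4] G. Boente, J.C. Pardo-Fernández, Robust testing for superiority between two regression curves, Comput. Statist. Data Anal. 97 (2016) 151–168.

[5] G. Boente, A. Vahnovan, Strong convergence of robust equivariant nonparametric functional regression estimators, Statist. Probab. Lett. 100 (2015) 1–11.

[6] G. Boente, A. Vahnovan, Robust estimators in semi-functional partial linear regression models, J. Multivariate Anal. 154 (2017) 59–84.

[7] M.D. Cattaneo, M. Jansson, W.K. Newey, Alternative asymptotics and the partially linear model with many regressors, Econometric Theory 34 (2018) 277–301.

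[8] Q. Chen, V. Syrgkanis, M. Austern, Debiased machine learning without sample-splitting for stable estimators, 2022, arXiv:2206.01825.

[9] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, J. Robins, Double/debiased machine learning for treatment and structural parameters, Econom. J. 21 (2018) C1–C68.

[10] F. Ferraty, P. Vieu, Nonparametric Functional Data Analysis: Theory and Practice, Springer, New York, 2006.

[11] G. Henry, D. Rodriguez, Robust estimators in partly linear regression models on Riemannian manifolds, 2010, arXiv:1008.0446.

[12] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

[13] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964) 73–101.

[14] J.R. Juergens, Orthogonal inference for conditional Z-estimation without cross-fitting: a distributional nearest-neighbor approach, 2026, arXiv:2610.38965.

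[15] P. Robinson, Root-$N$-consistent semiparametric regression, Econometrica 56 (1988) 931–954.

[16] P. Speckman, Kernel smoothing in partial linear models, J. R. Stat. Soc. Ser. B 50 (1988) 413–436.
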